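# Minimax Distributed Feature Screening via Local Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer screening splits $N$ observations on $p$ features into $m$ segments of size $n$. We determine how large $m$ can be before weak features are lost. We treat the Blum–Kiefer–Rosenblatt correlation, and the SIRS correlation for bounded features, when the margins are unknown and $p$ is at most polynomial in $N$. Up to constant factors, the smallest correlation that can be screened is
$$
\frac{\log p}{N}+\sqrt{\frac{\log p}{m}}\;\frac{1}{n^{7/4}\lambda^{3/4}},\qquad \lambda=\min\Big\{n,\ \log\Big(e+\frac{m}{\log p}\Big)\Big\}.
$$
Hence the centralized threshold is attainable if and only if $m=O\{(N\log N)^{3/5}(\log p)^{2/5}\}$. The lower bound holds for every interactive randomized protocol with a finite bit budget, however large. It also holds for pooled raw data when each segment is recorded on its own unknown monotone scale. Both statements rest on a general reduction of such procedures to within-segment ranks. The upper bound is attained in one round by debiasing a growing number of spectral components.

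*Key words*: Feature screening; Divide-and-conquer; Componentwise debiasing; Local ranks; Minimax lower bound.

## 1 Introduction

Data with very many features are usually reduced by screening before a model is fitted. A marginal correlation with the response is estimated for each feature, and the weakly correlated features are discarded. Fan and Lv (2008) used the Pearson correlation for this purpose. To detect nonlinear effects, Zhu et al. (2011) introduced the SIRS correlation, which uses the response only through its order. Zhou and Zhu (2018) used a modification of the correlation of Blum, Kiefer and Rosenblatt (1961, BKR), which vanishes exactly under independence. A main attraction of such measures is that they require no knowledge of the distribution of the response.

When the sample size $N$ is also large, the data are often held in $m$ segments. Li, Li, Xia and Xu (2019) proposed aggregated correlation screening (ACS), which writes a correlation as a function of unbiasedly estimable components and averages each component over the segments. They proved that ACS retains correlations of order $N^{-\tau}$, $\tau<1/2$, essentially whatever $m$ is. Pang and Xia (2024) extended the approach to partial correlations, and Qin et al. (2025) studied federated screening under label shift.

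A centralized procedure, however, can detect quadratic measures such as SIRS and BKR down to order $(\log p)/N$. At that scale $m$ matters: averaging a degenerate statistic over $m$ segments multiplies its variance by $m$ (Chen and Peng, 2021). This leaves open whether a better procedure could be insensitive to $m$. Sharp results on distributed testing (Acharya et al., 2020; Szabó et al., 2023; Canonne and Nimitt, 2026) do not settle the matter. They concern discrete or Gaussian models, where the loss disappears once enough bits are sent. The federated rates of de la Concha (2026) concern signals that may differ from site to site, and so do not address the pooling of a common signal.

In this paper, we find the minimax screening threshold for every $m$, up to constant factors, when $p$ is at most polynomial in $N$. No distribution-free procedure with a finite bit budget is insensitive to $m$. The critical number of segments is
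$$
m^*=(N\log N)^{3/5}(\log p)^{2/5},
$$
which is well above the familiar $\sqrt N$ limit of simple averaging. Up to $m^*$, a new componentwise debiasing method matches centralized screening. Beyond $m^*$ a loss is unavoidable, and the method remains optimal. The obstacle is that the segments cannot agree on a common quantile scale. We show that any finite-bit procedure, for suitable margins, can be simulated from the ranks within each segment, and we then determine what those ranks can detect.

Several ingredients have precedents. Ramsey-type reductions to comparison-based algorithms appear in Moran et al. (1985), Frederickson and Lynch (1987) and Alon et al. (2019). Our reduction uses weak limits in order to accommodate unlimited shared randomness. The spectral decomposition in Lemma 1 is classical (Derriennic, 1981). The resolution $\sqrt{n\log m}$ also arises for binomial mixtures (Vinayak et al., 2019). Compression by random projection follows Alon et al. (1999), and the lower bound uses the second-moment method (Ingster and Suslina, 2003).

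Section 2 formulates the problem and describes the method. Section 3 states the upper and lower bounds. Section 4 discusses their scope, and the Appendix contains the proofs.

## 2 Methodology

### 2.1 Feature screening with unknown margins

Let $Y$ be a response and $X_1,\dots,X_p$ be features, with continuous distribution functions $F,F_1,\dots,F_p$. The BKR correlation of $Y$ and $X_j$ is
$$
\omega_j=\int_0^1\!\!\int_0^1\Delta_j(u,v)^2\,du\,dv,\qquad \Delta_j(u,v)=P\{F(Y)\le u,\ F_j(X_j)\le v\}-uv .
$$
The set of relevant features is $\mathcal M=\{j:\omega_j>0\}$. The data consist of $m$ independent segments, each with $n=N/m$ i.i.d. observations. We consider two setups.

**Setup I (common margins).** All segments have the same unknown distribution. The machines may communicate in any number of rounds and may use unlimited shared randomness. The total number of bits is bounded by an arbitrary finite number, which may depend on $(m,n,p)$. The selected set is a function of the transcript and the shared randomness.

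**Setup II (segment-specific margins).** The segments have the same copula, but each has its own unknown margins, as when sites use different instruments. A procedure is any randomized function of all the raw data.

All procedures are assumed measurable. Throughout, we write
$$
M=\frac m{\log p},\qquad \lambda=\min\{n,\log(e+M)\},\qquad 
\rho=\frac1{Mn}+\frac1{\sqrt M\,n\,(n\lambda)^{3/4}}. \tag{2.1}
$$
The first term of $\rho$ equals $(\log p)/N$.

### 2.2 Debiased spectral screening

With known margins, all segments could estimate $\Delta_j$ at the same points and average the results. With unknown margins, a local order statistic identifies its quantile only to within about $n^{-1/2}$, so averaging recovers a blurred version of $\Delta_j$. We remove this blur exactly up to a polynomial degree of order $\sqrt{n\lambda}$. The remaining part of $\Delta_j$ is detected by a local quadratic statistic, which needs no alignment across segments.

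Let $M_0\ge60$ be a large absolute constant, and suppose first that $M\ge M_0$. Set
$$
q=\lfloor n/6\rfloor,\qquad J=1+\lfloor\sqrt{q\lambda}/7\rfloor,\qquad K=1+\lfloor J/4\rfloor .
$$
For $n\ge6$ we have $\lambda\le n\le 11q$, so $J-1\le q/2$ and $K\le J\le q$. Let $\phi_a$ and $\psi_a$ be the orthonormal polynomials of degree $a$, with positive leading coefficients, for the uniform distributions on $[0,1]$ and on $\{1,\dots,q\}$ respectively. Define $s_a>0$ by
$$
s_a^2=\prod_{i=1}^a\frac{q-i}{q+i},\qquad 0\le a<q .
$$
Debiased spectral screening (DSS) treats each feature $X=X_j$ as follows.

1. Divide each segment into four blocks of sizes $q,q,2q,2q$. Let $y_1,\dots,y_q$ be the responses in the first block and $x_1,\dots,x_q$ the feature values in the second. We call these the reference values. From the third block compute
$$
\hat C(y,x)=\frac1{2q}\sum_{i=1}^q\{I(Y_{2i-1}\le y)-I(Y_{2i}\le y)\}\{I(X_{2i-1}\le x)-I(X_{2i}\le x)\},
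$$
where subscripts index observations. Compute $\hat C'$ in the same way from the fourth block.

2. On each segment, form the vector $\hat\theta$ with entries
$$
\hat\theta_{ab}=\frac1{q^2s_as_b}\sum_{r,t=1}^q\hat C(y_{(r)},x_{(t)})\,\psi_a(r)\psi_b(t),\qquad 0\le a,b<J .
$$

3. Let $y_1^*<\dots<y_K^*$ be the ordered values of $y_1,\dots,y_K$, and let $y_0^*=-\infty$. Put $W_r=\hat C(y_r^*,x_1)-\hat C(y_{r-1}^*,x_1)$, and define $W_r'$ from $\hat C'$ likewise. Compute
$$
\hat H^Y=\frac1K\sum_{r=1}^KW_rW_r',\qquad \hat H=\hat H^Y+\hat H^X,
$$
where $\hat H^X$ is obtained by exchanging the roles of the two variables.

4. Form $G=\lceil28\log p\rceil$ disjoint groups of $\lfloor m/G\rfloor$ segments. Each group shares an independent vector $z$, uniform on the sphere of radius $J$ in $\mathbb R^{J^2}$. Each segment sends $\langle z,\hat\theta\rangle$ and $\hat H$, rounded to the nearest multiple of $1/N$. The score $\tilde\omega$ of a group is the square of the average of the first numbers plus the average of the second numbers.

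5. Put $j$ in $\widetilde{\mathcal M}$ if more than half of the groups have $\tilde\omega\ge\gamma$, where $\gamma$ is a threshold.

If $M<M_0$ and $N\ge12M_0\log p$, first cut each segment into $\lceil M_0/M\rceil$ equal pieces, discarding remainders, and apply the steps to the pieces. If $M<M_0$ and $N<12M_0\log p$, return the empty set.

DSS uses only within-segment ranks, so it applies in both setups. It takes one round, and each segment (or piece) sends $O(\log N)$ bits per feature.

### 2.3 Examples and extension

**SIRS correlation.** Suppose that $X_j$ is standardized and $|X_j|\le b_0$ for a known constant $b_0$. The SIRS correlation is
$$
\omega_j^S=\int_0^1E^2\{X_jI(F(Y)\le u)\}\,du .
$$
Draw a sign $S_j$ with conditional mean $X_j/b_0$, and multiply it by an independent $U(0,1)$ variable to obtain $X_j^*$. Then $X^*_j$ is uniform on $[-1,1]$, and
$$
\mathrm{cov}\{I(F(Y)\le u),I(X_j^*\le x)\}=-\frac{1-|x|}{2b_0}E\{X_jI(F(Y)\le u)\}.
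$$
The BKR correlation of $Y$ and $X_j^*$ is therefore
$$
\omega_j^S/(12b_0^2). \tag{2.2}
$$
Our upper bound thus applies to SIRS; in Setup II we then let only the margin of $Y$ vary. The lower bound applies as well, because it is proved by means of standardized $\pm1$ features.

**Hoeffding's $D$ and the sign covariance.** The copula densities used in the lower bound lie between $1/2$ and $3/2$. For them, Hoeffding's $D$ is comparable to $\omega_j$. So is the Bergsma–Dassios sign covariance, which is a positive linear combination of the two (see Drton et al., 2020). The lower bound therefore also holds for these measures.

## 3 Theoretical Analysis

We use two conditions.

- **C1** $n\ge6$, $p\ge2$, and the margins are continuous.
- **C2** $p\le N^\kappa$ for a constant $\kappa>0$.

No smoothness or moment condition is imposed, and the features may depend on one another arbitrarily. Condition C2 is needed only for the lower bound.

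The first proposition shows that the components of DSS capture a fixed fraction of the correlation and can be estimated accurately. We drop the index $j$.

**Proposition 1.** *Under C1, let $\theta=E\hat\theta$, $H=E\hat H$ and $\Gamma=(e+M)^{1/8}$. Then $\theta_{ab}=\iint\Delta(u,v)\phi_a(u)\phi_b(v)\,du\,dv$ and $H\ge0$. Moreover, for an absolute constant $C$,*
$$
\tfrac38\,\omega\le\|\theta\|^2+H\le9\omega, \tag{3.1}
$$
$$
E\|\hat\theta\|^2\le\Gamma\omega+Cn^{-1}(1+\Gamma n^{-1/2}), \tag{3.2}
$$
$$
E\hat H^2\le C\{\omega K^{-2}+n^{-2}K^{-3}\}. \tag{3.3}
$$

These bounds give the screening guarantee.

**Theorem 1.** *There are absolute constants $M_0,C_1,C_2$ such that, under C1 and in either setup, DSS with $\gamma=C_1\rho$ satisfies*
$$
P\Big(\{j:\omega_j\ge C_2\rho\}\subseteq\widetilde{\mathcal M}\subseteq\{j:\omega_j>\rho\}\Big)\ge1-p^{-4}.
$$

One might hope to improve on DSS by using the observed values in addition to their ranks. The next proposition rules this out. It is not specific to screening.

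Consider observations $(Z^1,\dots,Z^d,S)$, where $S$ is a label in a finite set and $Z^c$ is a strictly increasing function of a uniform variable $U^c$. Call the law of $(U^1,\dots,U^d,S)$ a *$Q$-step law* if, for each value of $S$, it has a density that is constant on the cubes of the grid of mesh $1/Q$. The *pattern* of a segment consists of its labels and its within-segment ranks in each coordinate. A *local rank rule* is a randomized function of the $m$ patterns.

**Proposition 2.** *Take any procedure with finitely many possible outputs in Setup I or II, any integer $Q\ge1$, and any $\varepsilon>0$. There exist continuous margins for $Z^1,\dots,Z^d$, common to all segments in Setup I, and a local rank rule with the following property. Under these margins and every $Q$-step law, the output distributions of the procedure and of the rule are within $\varepsilon$ in total variation.*

With this reduction we obtain a matching lower bound. It applies even to the modest goal of keeping a single relevant feature in a list of size $\sqrt p$.

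**Theorem 2.** *Under C1 and C2 there is a constant $c=c(\kappa)>0$ with the following property. For every procedure $\widehat{\mathcal M}$ in Setup I or II, there is a distribution with $\mathcal M=\{j\}$ and $\omega_j\ge c\rho$ for which*
$$
P\big(\mathcal M\subseteq\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le\sqrt p\big)\le1.02\,p^{-1/5}<0.89 .
$$

In this distribution the other features are independent of $(Y,X_j)$. Thus $X_j$ is also the only feature on which the conditional law of $Y$ depends. Only the margin of $Y$ needs to be unknown.

Let $\rho^*$ be the infimum of all $r$ for which some procedure returns exactly $\mathcal M$ with probability at least $0.9$ whenever $\min_{j\in\mathcal M}\omega_j\ge r$.

**Theorem 3.** *Under C1 and C2, $c\rho\le\rho^*\le C_2\rho$ in both setups. In particular, the centralized threshold ($m=1$ in Setup II) is of order $(\log p)/N$, and*
$$
\rho^*=O\Big(\frac{\log p}N\Big)\quad\text{if and only if}\quad m=O\big\{(N\log N)^{3/5}(\log p)^{2/5}\big\}.
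$$

For comparison, ACS estimates SIRS by an average of local U-statistics that are degenerate for an independent feature. Its standard deviation for such a feature is of order $\sqrt m/N$ (Chen and Peng, 2021). Table 1 shows that this exceeds the optimal threshold by a power of $N$ for intermediate $m$. The last column shows that the restriction $\tau<1/2$ of Li et al. (2019) cannot be relaxed by any method when $n$ is bounded and $p\to\infty$.

**Table 1.** Orders for $m=N^\beta$, with logarithmic factors omitted.

| | General $\beta$ | $\beta=1/2$ | $\beta=3/5$ | $\beta=4/5$ | $\beta=1$ |
|---|---|---|---|---|---|
| Noise level of ACS | $N^{-1+\beta/2}$ | $N^{-3/4}$ | $N^{-7/10}$ | $N^{-3/5}$ | $N^{-1/2}$ |
| Minimax threshold | $N^{-\min\{1,(7-5\beta)/4\}}$ | $N^{-1}$ | $N^{-1}$ | $N^{-3/4}$ | $N^{-1/2}$ |

## 4 Concluding Remarks

Componentwise debiasing, applied to a growing number of components, gives optimal distribution-free screening for every number of segments. It matches centralized screening up to about $N^{3/5}$ segments, and no finite-bit procedure goes further.

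In Setup I the lower bound concerns guarantees that are uniform over all continuous margins. The unfavorable margins depend on the protocol and may be very irregular. The bound does not apply if the margins are known, if the data lie on a known finite grid, or if exact real numbers can be exchanged. For local rank rules it holds under every choice of continuous margins, and in Setup II it involves no restriction on communication.

We have not optimized the constants or studied DSS numerically. When $p$ grows faster than every power of $N$, Theorem 1 remains valid, but we do not claim that it is sharp.

## Appendix

The letters $C$ and $c$ denote positive constants that may change from line to line. Norms and inner products of functions are taken in $L^2$ of the relevant uniform probability measure, unless marked otherwise. Vectors carry the Euclidean norm.

The following lemma describes the blur caused by ranking.

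**Lemma 1.** *Let $U_{(1)}<\dots<U_{(q)}$ be uniform order statistics, and put $(Bf)(r)=Ef(U_{(r)})$. Then $B\phi_a=s_a\psi_a$ and $B^*\psi_a=s_a\phi_a$ for $a<q$, while $B\phi_a=0$ for $a\ge q$. The sequence $s_a$ is decreasing, $s_a^2\le\exp(-a^2/q)$, and $s_a^{-2}\le\exp(3a^2/q)$ for $a\le q/2$.*

**Proof of Lemma 1.** The beta density of $U_{(r)}$ gives $(B^*g)(u)=Eg\{1+\mathrm{Bin}(q-1,u)\}$. This is a polynomial of degree less than $q$, so $B\phi_a=0$ for $a\ge q$.

For $a<q$, the operator $B$ sends $u^a$ to $r(r+1)\cdots(r+a-1)/\{(q+1)\cdots(q+a)\}$. The operator $B^*$ sends $(r-1)\cdots(r-a)$ to $(q-1)\cdots(q-a)u^a$. Both preserve degrees. By adjointness, each therefore maps the orthonormal polynomial of degree $a$ to a multiple of its counterpart, and the two multiples are equal. Comparing leading coefficients in $B^*B\phi_a$ identifies the multiple as $s_a$.

The bounds follow from $(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$ and $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$. $\square$

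**Proof of Proposition 1.** By invariance we may take the margins uniform. Write $U_i$ and $V_i$ for the reference values. They are mutually independent, because they come from different observations. Also $E\hat C=\Delta$.

*Mean of $\hat\theta$, and (3.2).* Let $\mathcal T$ be the linear map that takes the array $\{\hat C(U_{(r)},V_{(t)})\}$ to $\hat\theta$. This array has mean $(B\otimes B)\Delta$, so Lemma 1 gives the formula for $\theta$. Lemma 1 also gives
$$
\|\mathcal T\|^2\le s_{J-1}^{-4}\le\exp(6\lambda/49)\le\Gamma .
$$
Given the reference values, the array is an average of $q$ i.i.d. arrays $\zeta$ with mean $\bar\zeta(r,t)=\Delta(U_{(r)},V_{(t)})$. Since $E\|\bar\zeta\|^2=\omega$,
$$
E\|\hat\theta\|^2\le\Gamma\omega+q^{-1}E\|\mathcal T\zeta\|^2. \tag{A.1}
$$
Here $\zeta(r,t)=f(r)g(t)/2$, where each of $f$ and $g$ is a difference of two steps $I(r>r_0)$ with integer $r_0$.

Let $A=\lfloor\sqrt q\rfloor$. The function $r\mapsto P\{\mathrm{Bin}(A,r/q)>Ar_0/q\}$ is a polynomial of degree at most $A$. By Hoeffding's inequality it differs from $I(r>r_0)$ by at most $\exp\{-2A(r-r_0)^2/q^2\}$. The mean square of this error is at most $q^{-1}+\sqrt{\pi/(4A)}\le Cq^{-1/4}$. Separating the indices $a\le A$ from the others, we obtain
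$$
\sum_{a<J}s_a^{-2}\langle f,\psi_a\rangle^2\le e^3+C\Gamma^{1/2}q^{-1/4}.
$$
The same holds for $g$. Hence $\|\mathcal T\zeta\|^2\le C(1+\Gamma q^{-1/2})$, and (A.1) yields (3.2).

*Proof of (3.1).* Let $0=U_0^*<U_1^*<\dots<U_K^*$ be the ordered values in step 3, and put $\mu_r=\Delta(U_r^*,V_1)-\Delta(U_{r-1}^*,V_1)$. Then $H^Y:=E\hat H^Y=E\|\mu\|^2/K$, and
$$
\|\mu\|^2\le4\sum_{i=1}^K\Delta(U_i,V_1)^2. \tag{A.2}
$$
Thus $0\le H^Y\le4\omega$, and likewise for $H^X$. Together with $\|\theta\|^2\le\omega$, this gives the upper bound.

For the lower bound, let $u^-$ be the largest of $0,U_2,\dots,U_K$ that lies below $u$. Fix $v$, and put $f=\Delta(\cdot,v)$ and $\bar f(u)=Ef(u^-)$. Exchangeability and Jensen's inequality give
$$
H^Y=E\{\Delta(U_1,V_1)-\Delta(U_1^-,V_1)\}^2\ge\int_0^1\|f-\bar f\|^2dv .
$$
Since $f(0)=0$, we have $\bar f=0$ when $K=1$. Otherwise $\bar f(u)=\int_0^uf(t)w(u-t)\,dt$ with $w(x)=(K-1)(1-x)^{K-2}$. Differentiating and applying Young's inequality,
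$$
\|\bar f'\|\le\{w(0)+\|w'\|_1\}\|f\|\le2(K-1)\|f\| .
$$
Let $\Pi$ be the projection onto polynomials of degree less than $J$. The Legendre equation $-\{u(1-u)\phi_a'\}'=a(a+1)\phi_a$ and Bessel's inequality give
$$
\sum_aa(a+1)\langle\bar f,\phi_a\rangle^2\le\int_0^1 u(1-u)\bar f'(u)^2du\le\|\bar f'\|^2/4 .
$$
So $\|\bar f-\Pi\bar f\|\le(K-1)\|f\|/J\le\|f\|/4$, and consequently
$$
\|f-\Pi f\|^2\le2\|f-\bar f\|^2+\|f\|^2/8 .
$$
Integrate over $v$ and add the analogous bound in the other variable. The result is $\omega-\|\theta\|^2\le2H+\omega/4$, which proves (3.1).

*Proof of (3.3).* Put $\pi_r=U_r^*-U_{r-1}^*$, so that $|\mu_r|\le\pi_r$. Given the reference values, $W$ and $W'$ are i.i.d. with mean $\mu$ and some covariance matrix $\Sigma$.

For $g\in\mathbb R^K$, let $g(u)$ equal $g_r$ on $(U_{r-1}^*,U_r^*]$ and zero elsewhere. Then $g^TW$ is an average of $q$ i.i.d. terms, each bounded in absolute value by $|g(U)-g(U')|/2$ with $U,U'$ independent and uniform. Hence $\Sigma\preceq\mathrm{diag}(\pi)/(2q)$, and
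$$
K^2E(\hat H^Y)^2=E\|\Sigma+\mu\mu^T\|_F^2\le2E\|\mu\|^4+E\|\pi\|^2/(2q^2).
$$
Now $\|\pi\|^2$ is at most the sum of the squared spacings that $U_2,\dots,U_K$ cut in $[0,1]$. That sum has mean $2/(K+1)$ and is independent of $(U_1,V_1)$. By (A.2) and symmetry,
$$
E\|\mu\|^4\le4K\,E\{\|\pi\|^2\Delta(U_1,V_1)^2\}\le8\omega .
$$
Therefore $E(\hat H^Y)^2\le16\omega K^{-2}+q^{-2}K^{-3}$. The same bound holds for $\hat H^X$. $\square$

**Proof of Theorem 1.** Suppose first that $M\ge M_0$. Each group then has at least $M/60$ segments. Let $\bar\theta$ and $\bar H$ be the unrounded averages in a group.

If $M\le n^4$, then $\Gamma n^{-1/2}\le C$. If $M>n^4$, then $\Gamma M^{-1}n^{-3/2}\le CM^{-1/2}n^{-3}\le C\rho$, because $\lambda\le n$. Choose $M_0$ so that $60\Gamma/M\le10^{-4}$ for all $M\ge M_0$. Since $K\ge c\sqrt{n\lambda}\ge c\sqrt n$, Proposition 1 gives
$$
E\|\bar\theta-\theta\|^2\le10^{-4}\omega+C\rho,\qquad \mathrm{var}(\bar H)\le C(\omega\rho+\rho^2). \tag{A.3}
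$$

If $M<M_0$ and $N\ge12M_0\log p$, the number of pieces lies between $M_0\log p$ and $2M_0\log p$. Their size is at least $\max\{6,N/(4M_0\log p)\}$. The value of (2.1) for the pieces is thus at most $C(\log p)/N\le C\rho$, and (A.3) still holds. In the remaining case $C_2\rho>1\ge\omega$ for large $C_2$, so the empty set satisfies the claim.

Rounding changes each average by at most $1/(2N)\le\min(1,\rho)$. For a unit vector $v$, the variable $\langle z,v\rangle$ has second moment one. It equals $\pm1$ if $J=1$, and otherwise has density at most $(2\pi)^{-1/2}$.

Suppose that $\omega\le\rho$. Then (3.1) and (A.3) give $E|\tilde\omega|\le C\rho$. Hence $P(\tilde\omega\ge C_1\rho)\le0.2$ for a suitable $C_1$.

Suppose next that $\omega\ge C_2\rho$ with $C_2$ large. By (A.3) and the density bound, the three events
$$
\|\bar\theta-\theta\|^2\le\omega/100,\qquad|\bar H-H|\le10^{-4}\omega,\qquad|\langle z,\bar\theta\rangle|\ge\|\bar\theta\|/10
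$$
fail with probabilities at most $0.05$, $0.05$ and $0.1$. When all three hold, (3.1) gives
$$
\tilde\omega\ge\frac{\|\bar\theta\|^2}{200}+\bar H-2\rho\ge\frac{\|\theta\|^2+H}{400}-1.5\times10^{-4}\omega-2\rho\ge\frac{\omega}{2000}\ge C_1\rho .
$$

In either case each group votes correctly with probability at least $0.8$, independently of the other groups. By Hoeffding's inequality the majority errs with probability at most $e^{-0.18G}\le p^{-5}$. A union bound over the features completes the proof. $\square$

The reduction to ranks depends on the following lemma.

**Lemma 2.** *Let $h$ map the increasing $k$-tuples of positive integers into the unit ball of a Hilbert space. There is a point $h_0$ in the closed convex hull of its range with the following property. For every $T\ge k$ and $\varepsilon>0$ there are integers $t_1<\dots<t_T$ such that every random increasing tuple $(i_1,\dots,i_k)$ in $\{1,\dots,T\}$ satisfies*
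$$
\|Eh(t_{i_1},\dots,t_{i_k})-h_0\|\le\sum_{r=1}^k\Big\{4\max_vP(i_r=v)+\varepsilon\Big\}^{1/2}.
$$

**Proof of Lemma 2.** Put $h_k=h$. By weak sequential compactness and a diagonal argument, there is an infinite set of integers along which $h_k(\mathbf s,t)$ converges weakly, as $t\to\infty$, for every $(k-1)$-tuple $\mathbf s$. Call the limit $h_{k-1}(\mathbf s)$. Repeating this on nested subsets defines $h_{k-2},\dots,h_0$ and a final infinite set $\mathcal N$. All these limits lie in the closed convex hull of the range of $h$.

The differences $d_r(\mathbf s,t)=h_r(\mathbf s,t)-h_{r-1}(\mathbf s)$ have norm at most 2, and tend weakly to zero as $t\to\infty$ in $\mathcal N$. Choose $t_1<t_2<\cdots$ in $\mathcal N$ successively. Take $t_v$ so large that
$$
|\langle d_r(\mathbf s,t_v),d_r(\mathbf s')\rangle|\le\varepsilon
$$
for all $r$ and all tuples $\mathbf s,\mathbf s'$ of lengths $r-1$ and $r$ from $\{t_1,\dots,t_{v-1}\}$. There are finitely many such conditions at each step.

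Two values of $d_r$ with different last arguments then have inner product at most $\varepsilon$. With an independent copy $(i_1',\dots,i_k')$ of the random tuple, we get
$$
\|Ed_r(t_{i_1},\dots,t_{i_r})\|^2=E\langle d_r(t_{i_1},\dots,t_{i_r}),d_r(t_{i_1'},\dots,t_{i_r'})\rangle\le4P(i_r=i_r')+\varepsilon .
$$
Since $h-h_0=\sum_rd_r$, the lemma follows. $\square$

**Proof of Proposition 2.** Consider Setup I, and let $\xi$ contain all the randomness of the protocol. Given $\xi$ and its own data, a machine can tabulate its action after every possible partial transcript. These tables belong to a finite set $\mathcal A$, and together with $\xi$ they determine the output. We may therefore assume that each machine sends a single message in $\mathcal A$.

Let $T\ge n$ be a multiple of $Q$. For integers $t_1<\dots<t_{dT}$ to be chosen, define the margins by
$$
Z^c=t_{(c-1)T+I^c}+O^c,\qquad I^c=\lceil TU^c\rceil,\qquad O^c=TU^c-I^c+1 .
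$$
Then $Z^c$ is strictly increasing in $U^c$ and has a continuous law. Under every $Q$-step law, the offsets $O^c$ are i.i.d. uniform and independent of the indices and labels. Add all the offsets to $\xi$. The law of $\xi$ does not depend on $T$, on the integers $t_v$, or on the step law.

Let $\sigma_l$ be the pattern of segment $l$, which takes values in a finite set $\mathcal S$. Let $E_l$ be the event that, in each coordinate, the $n$ indices of this segment are distinct. Then $P(E_l^c)\le dn^2/T$. On $E_l$, list the $k=nd$ numbers $(c-1)T+I^c$ in increasing order as $\mathbf i=(i_1,\dots,i_k)$. The data of the segment are determined by $\sigma_l$, $t_{\mathbf i}=(t_{i_1},\dots,t_{i_k})$ and $\xi$. Its message is thus $A_l(\sigma_l,t_{\mathbf i},\xi)$, where the function $A_l$ is defined for all increasing $k$-tuples and does not depend on $T$.

Apply Lemma 2, with $dT$ integers and tolerance $1/T$, to the unit vectors
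$$
h(\mathbf t)=(m|\mathcal S|)^{-1/2}\big(I\{A_l(\sigma,\mathbf t,\xi)=a\}\big)_{l\le m,\ \sigma\in\mathcal S,\ a\in\mathcal A}
$$
in the space of square-integrable vector-valued functions of $\xi$. Being in the closed convex hull, $h_0$ has entries $(m|\mathcal S|)^{-1/2}\nu_l(a\mid\sigma,\xi)$, where each $\nu_l(\cdot\mid\sigma,\xi)$ is a probability vector almost surely. The local rank rule draws a fresh $\xi$, draws independent messages from $\nu_l(\cdot\mid\sigma_l,\xi)$, and forms the output as the protocol does.

Fix a step law, and put $w_\sigma=P(\sigma_l=\sigma,E_l)$. This event and the tuple $\mathbf i$ depend only on the indices and labels, so they are independent of $\xi$. Moreover,
$$
P(i_r=v\mid\sigma_l=\sigma,E_l)\le n/(Tw_\sigma).
$$
Given $\xi$, the $m$ messages are independent under both the protocol and the rule. Averaged over $\xi$, the total variation distance between the two laws of message $l$ is at most
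$$
\frac{dn^2}T+\sqrt{m|\mathcal S||\mathcal A|}\sum_{\sigma:\,w_\sigma>0} w_\sigma\,k\Big(\frac{4n}{Tw_\sigma}+\frac1T\Big)^{1/2}.
$$
This is $O(T^{-1/2})$, uniformly over the step laws. Summing over $l$ and taking $T$ large proves the claim.

In Setup II, give each pair $(l,c)$ its own block of $T$ consecutive members of $t_1<\dots<t_{mdT}$. Regard the procedure as a single machine, whose message is the output and whose pattern is $(\sigma_1,\dots,\sigma_m)$. The same argument applies with $k=mnd$. $\square$

Theorem 2 requires two further lemmas. The first says that an oscillating function decorrelates quickly along the order statistics.

**Lemma 3.** *Let $1\le R\le n$. Suppose that $|f|\le1$ and that $f$ is orthogonal on $[0,1]$ to all polynomials of degree less than $R$. Then the order statistics of $n$ uniform variables satisfy*
$$
\max_i\sum_{i'=1}^n\big|Ef(U_{(i)})f(U_{(i')})\big|\le Cn^2/R^2 .
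$$

**Proof of Lemma 3.** The claim is trivial for $R<5$. For $R\ge5$ we use Jackson's theorem in $L^1$ (DeVore and Lorentz, 1993, Chapter 7): if $g''$ is absolutely continuous on $[0,1]$, then some polynomial of degree less than $R$ is within $CR^{-3}\|g'''\|_1$ of $g$ in $L^1$. Consequently,
$$
\Big|\int fg\Big|\le CR^{-3}\|g'''\|_1. \tag{A.4}
$$

For integers $a,b\ge6$, put $g_0(t)=t^{a-1}(1-t)^{b-1}$ and $w(t)=t^{a-4}(1-t)^{b-4}$. Then $g_0'''=w\chi$, where $\chi$ is a cubic whose leading coefficient is at most $(a+b)^3$ in absolute value. Three integrations by parts give
$$
\int w\chi^2=\int g_0'''\chi=-\int g_0\chi'''\le6(a+b)^3\,\mathrm B(a,b),
$$
where $\mathrm B$ is the beta function. By the Cauchy–Schwarz inequality, the $\mathrm{Beta}(a,b)$ density $g_{a,b}$ satisfies
$$
\|g_{a,b}'''\|_1^2\le6(a+b)^3\,\frac{\mathrm B(a-3,b-3)}{\mathrm B(a,b)}\le C\frac{(a+b)^9}{(ab)^3}\le C\frac{(a+b)^6}{\min(a,b)^3}. \tag{A.5}
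$$

For $i<i'$, put $a=i'-i$ and $b=n+1-i'$, and suppose that $\min(a,b)\ge6$. Given $U_{(i)}=u$, the variable $U_{(i')}$ is distributed as $u+(1-u)\mathrm{Beta}(a,b)$. Its density, extended by zero to $[0,1]$, is three times continuously differentiable. The third derivative has $L^1$ norm $(1-u)^{-3}\|g_{a,b}'''\|_1$. Also $1-U_{(i)}\sim\mathrm{Beta}(a+b,i)$, so $E(1-U_{(i)})^{-3}\le Cn^3/(a+b)^3$. Now (A.4) and (A.5) give
$$
|Ef(U_{(i)})f(U_{(i')})|\le C(n/R)^3\min(a,b)^{-3/2}.
$$
For fixed $i$, each value of $\min(a,b)$ occurs at most twice. Use the bound 1 when $\min(a,b)\le6n^2/R^2$, and the last display otherwise. The sum over $i'\ge i$ is then at most $Cn^2/R^2$. The reflection $u\mapsto1-u$ handles $i'<i$. $\square$

For $x\in\mathbb R^{2R}$, let $f_x$ equal $x_k/3$ on the $k$th of $2R$ equal cells of $[0,1]$.

**Lemma 4.** *There is a probability measure $\nu$ on $\mathbb R^{2R}$ under which, almost surely, $|f_x|\le1$, $\|x\|^2\ge10^{-4}R$, and $f_x$ is orthogonal to all polynomials of degree less than $R$. Moreover, for every positive semidefinite matrix $A$ with $\|A\|_{\rm op}\le1/4$,*
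$$
E_\nu\exp(x^TAx)\le\tfrac{50}{49}\exp(2\,\mathrm{tr}A).
$$

**Proof of Lemma 4.** The orthogonality imposes $R$ linear constraints. Choose an $R$-dimensional subspace on which they hold, and let $g$ be standard Gaussian on it. Each coordinate of $g$ has variance at most one.

Šidák's (1967) inequality states that $P(\max_k|g_k|\le3)\ge\prod_kP(|g_k|\le3)$, and this product is at least $0.99^R$. Chernoff's bound gives $P(\|g\|^2<10^{-4}R)\le(10^{-4}e)^{R/2}\le0.99^R/50$. Let $\nu$ be the law of $g$ conditioned on $\max_k|g_k|\le3$ and $\|g\|^2\ge10^{-4}R$.

By Anderson's (1955) inequality, translating a symmetric convex set does not increase its centered Gaussian measure. Completing the square therefore gives $E_\nu e^{\langle v,x\rangle}\le\frac{50}{49}e^{\|v\|^2/2}$ for every $v$. Take $v=(2A)^{1/2}g'$, with $g'$ an independent standard Gaussian vector in $\mathbb R^{2R}$, and average over $g'$. This yields
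$$
E_\nu e^{x^TAx}\le\tfrac{50}{49}\det(I-2A)^{-1/2}\le\tfrac{50}{49}e^{2\,\mathrm{tr}A}.\qquad\square
$$

**Proof of Theorem 2.** Put $L=\log p$ and $R=\lceil\sqrt{n\lambda}\rceil$. Then $\sqrt n\le R\le n$ and $R\le2\sqrt{n\lambda}$. Let $c_1=c_1(\kappa)>0$ be sufficiently small.

*Step 1: the alternatives.* Let $f$ be a step function with $|f|\le1$ and $\int f=0$, and let $0<\delta\le1/2$. Under $P_{j,f}$, the variable $U=F(Y)$ is uniform, and the sign $S_j$ satisfies
$$
P(S_j=s\mid U)=\{1+s\delta f(U)\}/2,\qquad s=\pm1 .
$$
The other $p-1$ signs are fair and independent of everything else. Under $P_0$, all $p$ signs are of this second kind. The features are the signs multiplied by independent $U(0,1)$ variables, which we treat as part of the randomness of the procedure. By (2.2), under $P_{j,f}$,
$$
\omega_j=\frac{\delta^2}{12}\int_0^1\Big(\int_0^uf\Big)^2du. \tag{A.6}
$$
For SIRS we use the signs themselves as features, and $\omega_j^S=12\omega_j$.

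Within a segment, the rank vector of $U$ is uniform and independent of the sign vectors listed in increasing order of $U$. Let $S_{[1]},\dots,S_{[n]}$ be the $j$th signs in that order. The likelihood ratio of the pattern with respect to $P_0$ is
$$
\ell_f=\sum_{I\subseteq\{1,\dots,n\}}\delta^{|I|}\mu_I(f)\prod_{i\in I}S_{[i]},\qquad \mu_I(f)=E\prod_{i\in I}f(U_{(i)}).
$$
If $f$ is drawn from a prior, the likelihood ratio of the $m$ patterns under the resulting mixture has second moment
$$
V=E_{f,f'}(E_0\ell_f\ell_{f'})^m,\qquad E_0\ell_f\ell_{f'}=\sum_I\delta^{2|I|}\mu_I(f)\mu_I(f'), \tag{A.7}
$$
where $f$ and $f'$ are independent draws. In Steps 2 and 3 we choose $\delta$ and the prior so that
$$
\omega_j\ge c\rho\ \text{ almost surely},\qquad V\le\tfrac{50}{49}\,p^{1/10}. \tag{A.8}
$$

*Step 2: the case $M<R^3$.* Here $\rho\le CL/N$. Take $f(u)=\mathrm{sign}(u-1/2)$ and $\delta^2=c_1L/N$, which is at most $1/4$ by C2. Then $\omega_j=\delta^2/144$ and $V\le(1+\delta^2)^N\le p^{c_1}$. So (A.8) holds.

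*Step 3: the case $M\ge R^3$.* Here $\rho\le CM^{-1/2}n^{-1}R^{-3/2}$. Take $f=f_x$ with $x\sim\nu$, and define $\delta$ by
$$
\eta:=n\delta^2=c_1\sqrt{R/M}\le c_1 .
$$
The primitive of $f_x$ is linear with slope $x_k/3$ on the $k$th cell. Its squared norm is therefore at least $\sum_k(x_k/3)^2/\{12(2R)^3\}\ge cR^{-2}$. By (A.6), $\omega_j\ge c\eta/(nR^2)\ge c\rho$.

We bound the sum in (A.7) according to the size of $I$, with $f'=f_{x'}$.

*Singletons.* By Lemma 1 with $q=n$, these terms total at most $\eta\|Bf_x\|\|Bf_{x'}\|$. This is zero if $R=n$. Otherwise $\lambda=\log(e+M)$, and it is at most $\eta e^{-R^2/n}\le\eta/M$. After multiplication by $m$, the contribution is at most $c_1L$.

*Sets of size at least three.* These terms total at most $\sum_{k\ge3}\eta^k/k!\le\eta^3$. Since $M\ge R^3$, we have $m\eta^3=c_1^3L\sqrt{R^3/M}\le c_1L$.

*Pairs.* Put $\mu_{ii'}(x)=Ef_x(U_{(i)})f_x(U_{(i')})$, including $i=i'$. The diagonal entries are nonnegative, so the pairs total at most
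$$
\frac{\delta^4}2\sum_{i,i'}\mu_{ii'}(x)\mu_{ii'}(x')=\frac{\eta^2}2\,x^TAx,\qquad x^TAx:=E\Big\{\frac1n\sum_if_x(U_{(i)})f_{x'}(U'_{(i)})\Big\}^2 .
$$
Here $U'_{(1)},\dots,U'_{(n)}$ are an independent set of order statistics, and $A=A(x')$ is positive semidefinite. If $n_k$ denotes the number of the $U_i$ in cell $k$, then $|f_{x'}|\le1$ gives
$$
\mathrm{tr}A\le\sum_k\frac{En_k^2}{9n^2}\le\frac19\Big(\frac1{2R}+\frac1n\Big)\le\frac1R .
$$
By Lemma 3, the symmetric matrix $\{\mu_{ii'}(x')\}$ has operator norm at most $Cn^2/R^2$. Hence, for every $x\in\mathbb R^{2R}$,
$$
x^TAx\le\frac{C}{R^2}\,E\sum_if_x(U_{(i)})^2\le\frac{Cn}{R^3}\|x\|^2. \tag{A.9}
$$

Since $m\eta^2=c_1^2RL$, $E_0\ell_f\ell_{f'}\ge0$ and $1+y\le e^y$, the three bounds give
$$
V\le e^{2c_1L}\,E_{x'}E_x\exp\big(\tfrac12c_1^2RL\,x^TAx\big). \tag{A.10}
$$

If $\lambda=n$, then $R=n$. Since $\|x\|^2\le18R$, (A.9) bounds the last exponent by $Cc_1^2L$.

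Suppose instead that $\lambda=\log(e+M)$. Since $n\le R^2\le M$, we have $N=LMn\le LM^2$. Condition C2 gives $L\le\kappa\log L+2\kappa\log M$, and hence $L\le C_\kappa\lambda\le C_\kappa R^2/n$. By (A.9), the matrix $\frac12c_1^2RL\,A$ then has operator norm at most $1/4$ for small $c_1$. Lemma 4 bounds the inner expectation in (A.10) by $\frac{50}{49}e^{c_1^2L}$.

In both cases (A.8) follows when $c_1$ is small.

*Step 4: conclusion.* Apply Proposition 2 with $d=1$, label $(S_1,\dots,S_p)$, $Q=2R$ and $\varepsilon=0.009\,p^{-1/5}$. This fixes the margins of $Y$ and a local rank rule. Let $\mathcal E_j$ be the event that the output of the rule contains $j$ and has size at most $\sqrt p$.

Since $\sum_jI(\mathcal E_j)\le\sqrt p$, some $j$ has $P_0(\mathcal E_j)\le p^{-1/2}$. By the Cauchy–Schwarz inequality and (A.8),
$$
E_fP_{j,f}(\mathcal E_j)\le\{V\,P_0(\mathcal E_j)\}^{1/2}\le1.011\,p^{-1/5}.
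$$
Thus some $f$ with $\omega_j\ge c\rho$ satisfies the same bound. Returning to the original procedure adds at most $\varepsilon$. $\square$

**Proof of Theorem 3.** Since $1-p^{-4}>0.9$, Theorem 1 gives $\rho^*\le C_2\rho$. Theorem 2 gives $\rho^*\ge c\rho$. By (2.1),
$$
\frac{N\rho}{\log p}=1+\Big(\frac m{m^*}\Big)^{5/4}\Big(\frac{\log N}{\lambda}\Big)^{3/4}.
$$
We always have $\lambda\le C\log N$, so this ratio is bounded only if $m=O(m^*)$.

Conversely, if $m\le\sqrt N$, the second term is $O(N^{-1/8})$. If $\sqrt N\le m=O(m^*)$, then C2 shows that $n$ and $M$ both grow at least as a positive power of $N$. In that case $\lambda\ge c\log N$, and the ratio is again bounded. $\square$
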